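# Piecewise linear approximation of produced water networks: A short proof of exactness under a pressure margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the piecewise linear approximation of the produced water network model of Choudhary, Dey and Sahinidis. Their main guarantee bounds the cost of the approximation when all cycles are chordless and an optimal solution stays away from both pressure limits. We give a shorter proof with a stronger conclusion. Let $\epsilon$ bound the friction error on one arc, and let $m$ be the length of a longest directed path ending at an intermediate node. If some optimal solution sends no water into supply nodes and keeps the intermediate pressures at least $m\epsilon$ above their lower limit, then the approximation and the nonlinear model have the same optimal value. This implies the earlier guarantee, with zero cost deterioration, whenever the network has a cycle and no water enters a supply node. Examples show that the earlier statement is false without either of these two provisos, and that the margin $m\epsilon$ cannot be reduced in general.

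*Keywords:* Produced water; Hazen-Williams equation; Piecewise linear approximation; Acyclic flows.

## 1. Introduction and background

Designing a produced water network means choosing pipe diameters, pump locations and flows at minimum cost. Friction and pumping energy make this a nonconvex mixed-integer nonlinear program (MINLP). Choudhary et al. (2026), henceforth CDS, replace both nonlinearities by piecewise linear expressions and study the resulting increase in cost.

Their main guarantee, Proposition 3.2 of that paper, is as follows. Let $L$, $E$ and $T$ be the sets of cycles, arcs and periods. Let $\Delta_Q$ be the grid spacing on the flow range $[0,Q_{\max}]$, let $\epsilon$ be the maximum error in a frictional pressure loss, and let $C_2$ be the unit cost of pumping energy. Suppose that the cycles are chordless and that some optimal MINLP solution has its pressures in
$$[\,p_{\min}+2|L||E|\epsilon,\ \ p_{\max}-|L||E|\epsilon\,].$$
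The claim is that the approximation has a feasible solution whose cost exceeds the MINLP optimum by at most
$$B=C_2Q_{\max}\epsilon|E||T|+C_2(p_{\max}-p_{\min})\Delta_Q|E||T|.$$

The CDS proof, the only one we know, holds the flows fixed. It corrects each cycle with a pump or a valve, according to the flow directions on the cycle. It then propagates tentative pressures from one source, lowers them uniformly, readjusts the valves at the sources, and sums the extra pumping over the cycles. We instead remove all circulation from the flow first. One formula then gives all the new pressures, and no pump head has to increase.

The tools involved are classical. Cycle cancellation and longest-path labels in acyclic graphs are textbook material (Ahuja et al., 1993). Habeck & Pfetsch (2022) exploit the acyclicity of potential-based flows in optimization models. Pressure-reducing valves justify relaxing the head loss equation to an inequality in Fooladivanda & Taylor (2018); see also the discussion in Singh & Kekatos (2020). CDS themselves use valves to absorb approximation error, and our pressure shift is a graded version of their uniform one.

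We work in the basic CDS formulation, with nonnegative costs and big-M constants large enough to be nonrestrictive. The note makes two contributions:

- We prove the CDS guarantee with $B$ replaced by $0$, provided that the network has a cycle and the given solution sends no water into supply nodes. Neither chordlessness nor the upper pressure margin is needed. The lower margin can be reduced to $m\epsilon\le |E|\epsilon$, where $m$ is the length of a longest directed path ending at an intermediate node. With this margin, networks without cycles are covered too.

- We show that the two provisos, which CDS do not state, are necessary: without either one, their proposition as printed is false. We also show that the margin $m\epsilon$ is sharp.

Section 2 states the model. Section 3 describes the approximation and gives the proof. Section 4 contains the examples, and Section 5 concludes.

## 2. Problem formulation

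### 2.1. Problem setting

The nodes are partitioned into supply nodes $S$, intermediate nodes $N$ and demand nodes $D$. A one-way pipe is a single arc of $E$, and a two-way pipe is a pair of opposite arcs. Every arc has a relief valve that costs nothing to use, and it may be given a pump. In a given period, we call an arc *active* if its flow is positive and *idle* otherwise. Table 1 lists the notation.

**Table 1:** *Parameters and variables*

| Symbol | Meaning |
|---|---|
| $c_{ijk},\ c_i^{proc},\ C_1,\ C_2$ | Nonnegative costs of pipes, processing, pump installation and pumping energy |
| $b_{it}$ | Supply at $i\in S$; negative of the processing capacity at $i\in D$ |
| $d_{ij},\ \sigma_{ijk},\ F_{ijk}$ | Present diameter; its increase and the flow capacity under choice $k\in K$ |
| $\gamma_{ij}>0$ | Friction constant |
| $P_{it},\ p_{\min}\le p_{\max}$ | Supply pressures and pressure limits |
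| $e_i,\ \rho,\ g$ | Elevation, water density and gravitational acceleration |
| $y_{ijk},\ v_{ij},\ z_{ijt}$ | Binary variables for diameter, pump installation and flow direction |
| $q_{ijt},\ p_{it},\ H_{ijt}$ | Flow, pressure and frictional loss |
| $\Delta^{\rm Pump}_{ijt},\ \Delta^{\rm Valve}_{ijt}$ | Pump head and pressure released by the valve |

### 2.2. Mathematical formulation

Write $h_{it}=p_{it}+\rho g e_i$ for the head at node $i$, and $\delta_{ij}=d_{ij}+\sum_k\sigma_{ijk}y_{ijk}$ for the selected diameter. We state the big-M constraints of CDS as the implications they encode. The MINLP minimizes
$$\sum_{(i,j)\in E}\Big(\sum_{k}c_{ijk}y_{ijk}+C_1v_{ij}\Big)+\sum_{t}\sum_{i\in D}c_i^{proc}\sum_j q_{jit}+C_2\sum_t\sum_{(i,j)\in E}\Delta^{\rm Pump}_{ijt}q_{ijt}\tag{1}$$
subject to the following constraints, for all periods and arcs:
$$\sum_j q_{ijt}=b_{it}\qquad i\in S\tag{2}$$
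$$\sum_j q_{jit}\le -b_{it}\qquad i\in D\tag{3}$$
$$\sum_j q_{jit}=\sum_j q_{ijt}\qquad i\in N\tag{4}$$
$$0\le q_{ijt}\le\min\Big\{Q_{\max},\ \sum_kF_{ijk}y_{ijk}\Big\}\tag{5}$$
$$\sum_k y_{ijk}=1,\qquad y_{ijk}=y_{jik}\ \text{ if }(j,i)\in E\tag{6}$$
$$p_{it}=P_{it}\quad (i\in S),\qquad p_{\min}\le p_{it}\le p_{\max}\quad(i\in N)\tag{7}$$
$$\Delta^{\rm Pump}_{ijt}\ge0,\qquad v_{ij}=0\ \Rightarrow\ \Delta^{\rm Pump}_{ijt}=0\tag{8}$$
$$z_{ijt}+z_{jit}=1\ \text{ if }(j,i)\in E,\qquad z_{ijt}=0\ \Rightarrow\ q_{ijt}=0\tag{9}$$
$$\delta_{ij}^{4.87}H_{ijt}=\gamma_{ij}\,q_{ijt}^{1.85}\tag{10}$$
$$\Delta^{\rm Valve}_{ijt}\ge0,\qquad z_{ijt}=1\ \Rightarrow\ h_{it}-h_{jt}+\Delta^{\rm Pump}_{ijt}=H_{ijt}+\Delta^{\rm Valve}_{ijt}.\tag{11}$$

Constraint (2) counts only outflow, so any water sent into a supply node would vanish from the model. Excluding such flow is therefore natural. The CDS proof does so tacitly, by treating every arc at a supply node as leaving it.

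## 3. The piecewise linear approximation and its analysis

### 3.1. The approximation

Divide $[0,Q_{\max}]$ into intervals of length $\Delta_Q$, and let $\zeta$ be the piecewise linear interpolant of $q^{1.85}$ on this grid. The approximation in Section 3.1 of CDS changes the MINLP in two places:

- In (10), $q_{ijt}^{1.85}$ is replaced by $\zeta(q_{ijt})$.
- In the last term of (1), $q_{ijt}$ is replaced by the right endpoint $q^+_{ijt}$ of a grid interval containing it. Thus $q_{ijt}\le q^+_{ijt}\le q_{ijt}+\Delta_Q$.

The auxiliary variables that make this model a mixed-integer linear program play no part in the analysis.

In both models, (10) forces an arc of diameter zero to be idle. For a positive diameter, the exact and approximate losses are
$$f_{ij}(q)=\gamma_{ij}q^{1.85}/\delta_{ij}^{4.87},\qquad f^{\rm PL}_{ij}(q)=\gamma_{ij}\zeta(q)/\delta_{ij}^{4.87}.$$
Let $\epsilon>0$ bound their difference over all arcs, positive diameters and flows in $[0,Q_{\max}]$. Since $q^{1.85}$ is convex,
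$$f_{ij}\le f_{ij}^{\rm PL}\le f_{ij}+\epsilon.\tag{12}$$

### 3.2. Analytical results

Let $z_{\rm MINLP}$ and $z_{\rm PL}$ be the optimal values of the two models. We first observe that only active arcs link the pressures, and that they do so through inequalities.

**Lemma 3.1.** *Let $\varphi=f$ for the MINLP and $\varphi=f^{\rm PL}$ for the approximation. Suppose that $(y,v,q,p,\Delta^{\rm Pump})$ satisfies (2)–(8), that idle arcs have zero pump head, and that no two opposite arcs are active in the same period. Suppose also that every active arc has positive diameter and satisfies*
$$h_{it}-h_{jt}+\Delta^{\rm Pump}_{ijt}\ge\varphi_{ij}(q_{ijt}).\tag{13}$$
*Then these values extend to a feasible solution. Conversely, every feasible solution has these properties once the pump heads of its idle arcs are set to zero.*

*Proof.* On an active arc, set $z=1$ and $H=\varphi(q)$, and let the valve take the slack in (13). On idle arcs set $H=0$. If both arcs of a two-way pipe are idle, choose one of them, $(i,j)$, with $h_{it}\ge h_{jt}$, and give it $z=1$ and $\Delta^{\rm Valve}=h_{it}-h_{jt}$. On all remaining arcs set $z=\Delta^{\rm Valve}=0$. Then (9)–(11) hold. The converse is immediate from (9)–(11). □

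Let $m$ be the largest number of arcs on a simple directed path of the network that ends in $N$, with $m=0$ if $N$ is empty. Clearly $m\le|E|$.

The idea of the main proof is to create a spare pressure drop of $\epsilon$ on every active arc. This slack can pay for the approximation error. It could also be used to turn down any running pump, and optimality rules out a saving from doing so.

**Theorem 3.2.** *Suppose that the MINLP has an optimal solution in which no water enters a supply node and $p_{it}\ge p_{\min}+m\epsilon$ for all $i\in N$ and $t\in T$. Then $z_{\rm PL}=z_{\rm MINLP}$, and the approximation attains this value.*

*Proof.* Since $f\le f^{\rm PL}$ and $q\le q^+$, Lemma 3.1 converts any solution of the approximation into a MINLP solution of no greater cost. Hence $z_{\rm MINLP}\le z_{\rm PL}$, as CDS also observe.

For the reverse inequality, mark the given optimal solution with bars. Keep $\bar y$ and $\bar v$, and carry out Steps 1 and 2 in each period, omitting the index $t$.

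*Step 1: Remove circulation.* As long as the active arcs contain a directed cycle, subtract the smallest flow on that cycle from each of its arcs. Each subtraction makes an arc idle. The process therefore ends with a flow $0\le\hat q\le\bar q$ whose active arcs form an acyclic digraph $G$.

None of the cancelled cycles visits a supply node, so (2) is unaffected. Cancellation preserves (4), and lowering flows preserves (3) and (5). Let $\hat\Delta^{\rm Pump}$ equal $\bar\Delta^{\rm Pump}$ on the arcs of $G$ and zero elsewhere. No term of (1) has increased.

*Step 2: Lower the pressures.* Let $r_i$ be the number of arcs on a longest directed path of $G$ ending at node $i$, and set
$$\hat p_i=\bar p_i-\epsilon\, r_i .$$
We have $r_i=0$ on $S$ and $0\le r_i\le m$ on $N$, so (7) holds. Every arc $(i,j)$ of $G$ satisfies $r_j\ge r_i+1$, because $G$ is acyclic. Such an arc was active in the given solution, and $f_{ij}$ is increasing. Therefore
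$$\hat h_i-\hat h_j+\hat\Delta^{\rm Pump}_{ij}=\bar h_i-\bar h_j+\bar\Delta^{\rm Pump}_{ij}+\epsilon(r_j-r_i)\ \ge\ f_{ij}(\hat q_{ij})+\epsilon.\tag{14}$$
By (12), (14) and Lemma 3.1, the new values extend to a feasible solution of the approximation.

*Step 3: Use optimality.* By (14) and Lemma 3.1, we also obtain a feasible MINLP solution if we lower every pump head $\hat\Delta^{\rm Pump}_{ijt}$ by $\min\{\epsilon,\hat\Delta^{\rm Pump}_{ijt}\}$. Its cost is at most
$$z_{\rm MINLP}-C_2\sum_t\sum_{(i,j)\in E}\hat q_{ijt}\min\{\epsilon,\hat\Delta^{\rm Pump}_{ijt}\}.$$
No feasible solution costs less than $z_{\rm MINLP}$, so $C_2\hat\Delta^{\rm Pump}_{ijt}=0$ on every active arc. The same holds on idle arcs by construction. The solution from Step 2 thus pays nothing for energy in the approximation. Its other cost terms are no larger than those of the given solution, so its cost is at most $z_{\rm MINLP}$. □

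The CDS guarantee follows at once.

**Corollary 3.3.** *Suppose that the network has at least one cycle. Suppose that some optimal MINLP solution sends no water into supply nodes and keeps all intermediate pressures at or above $p_{\min}+2|L||E|\epsilon$. Then the approximation has a feasible solution of cost $z_{\rm MINLP}$. In particular, the cost deterioration is at most $B$.*

*Proof.* Since $|L|\ge1$, we have $m\le|E|\le2|L||E|$. Apply Theorem 3.2 and note that $B\ge0$. □

**Remark (Meaning of the margin).** The solution from Step 2 is also feasible for the MINLP. It has no energy cost, and its other cost terms are no larger than those of the given optimal solution. That optimal solution therefore has no energy cost either. In this formulation, the hypothesis of Theorem 3.2, and hence that of Corollary 3.3, is met only by optimal solutions that pay nothing for pumping energy.

**Remark (Solutions with running pumps).** Steps 1 and 2 do not use optimality. Consider any *feasible* MINLP solution that has the margin $m\epsilon$ and sends no water into supply nodes. Since $\hat q^+\le\bar q+\Delta_Q$ and $\hat\Delta^{\rm Pump}\le\bar\Delta^{\rm Pump}$, those steps give a solution of the approximation that costs at most
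$$C_2\Delta_Q\sum_t\sum_{(i,j)\in E}\bar\Delta^{\rm Pump}_{ijt}$$
more. If no pump head exceeds $p_{\max}-p_{\min}$, this is at most the second term of $B$.

## 4. Necessity of the assumptions

Both examples have one period, one-way pipes, zero elevations, and no pipe or processing costs. Each pipe has a single diameter choice, with $\delta_{ij}=\gamma_{ij}=1$. All capacities equal $1$. We take $p_{\min}=0$ and $C_2=Q_{\max}=\Delta_Q=1$, so that $\zeta(q)=q$.

Every supply node produces the amount $q^*$ that maximizes $q-q^{1.85}$ on $[0,1]$. Put $\eta=(q^*)^{1.85}$ and $\epsilon=q^*-\eta\in(0,1)$. An arc carrying $q^*$ then loses $\eta$ in the MINLP and $\eta+\epsilon$ in the approximation. Note that $B$ does not depend on the installation cost $C_1$.

### 4.1. The margin is sharp, and a cycle is needed

Take the path $s\to1\to\dots\to n\to d$ with $S=\{s\}$, $N=\{1,\dots,n\}$ and $D=\{d\}$, so that $m=n$. Fix $0\le\mu<n\epsilon$ and let $P_s=p_{\max}=n\eta+\mu$. Every arc must carry $q^*$.

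Using no pumps or valves gives a MINLP solution of cost zero, which is optimal. All its intermediate pressures are at least $\mu$. In the approximation, a solution without pumps would have $p_n\le\mu-n\epsilon<0$. Hence $z_{\rm PL}\ge C_1$, and Theorem 3.2 fails for every margin smaller than $m\epsilon$.

Here $L=\emptyset$, so both margins required by CDS are zero and all their printed hypotheses hold. Their conclusion fails when $C_1>B$.

### 4.2. Flow into supply nodes must be excluded

Let $S=\{s',s\}$, $N=\{1,2,3\}$ and $D=\{d\}$. Take the path $s'\to s\to1\to d$ together with the arcs $(1,2)$, $(1,3)$ and $(2,3)$. There are six arcs and one cycle, which is chordless. Let $P_{s'}=20+2\eta$, $P_s=20+\eta$ and $p_{\max}=40$.

Sending $q^*$ along the path, with $p_1=p_2=p_3=20$ and $p_d=20-\eta$, gives a MINLP solution of cost zero. It satisfies the margins $12\epsilon$ and $6\epsilon$ required by CDS. In the approximation, the arc $(s',s)$ must carry $q^*$ and lose $\eta+\epsilon$, while its end pressures differ by only $\eta$. A pump is therefore required and $z_{\rm PL}\ge C_1$. The printed conclusion again fails when $C_1>B$.

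## 5. Conclusions

Suppose that an optimal solution has the pressure margin $m\epsilon$ and sends no water into supply nodes. Cancelling its circulation and lowering its pressures by longest-path labels then shows that the piecewise linear approximation has the exact optimal value. This proves and strengthens the CDS guarantee, apart from two degenerate cases in which the printed statement can fail.

The argument relies on free relief valves and on the absence of pressure bounds at demand nodes, both of which are features of the basic formulation. We make no claim about the larger model used in the CDS experiments.
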